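# Preset Stochastic Gradient Methods Lose a Logarithmic Factor When the PL Constant Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sine step size for warm-restart stochastic gradient descent (SGD) converges at the rate $O(T^{-2/3})$ under the Polyak–Łojasiewicz (PL) condition without using the PL constant $\mu$. This paper determines how far such a guarantee can be improved by *preset* methods, which combine past stochastic gradients with coefficients chosen before the run. These include all step size schedules, momentum, averaging, and restarts. We allow any dimension and any unbiased noise of variance at most $\sigma^2$, whose law may change between iterations. Let $\rho(\kappa)$ be the worst-case error at condition number $\kappa=L/\mu$, divided by the optimal noise term $L\sigma^2/(\mu^2T)$. For every preset method, we prove that $\sum_j1/\rho(2^j)$ is bounded by an absolute constant over an explicit range of condition numbers. Conversely, a non-increasing step size attains every such profile, up to a constant factor and an exponentially decaying term. The price of not knowing $\mu$ is therefore $\Theta(\ln T)$ for these methods. For steps of at most $1/L$ with a fixed non-increasing shape, we also give a series test for the attainable rates: $(\ln T)^{1+\varepsilon}/T$ is possible and $(\ln T)/T$ is not.

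**Keywords:** stochastic gradient descent; decay step size; lower bound; PL condition

**MSC:** 90C15; 90C26; 90C60

## 1. Introduction

Stochastic gradient descent (SGD) is usually run with a step size sequence that is fixed before training. The sequence is often combined with momentum, iterate averaging, or warm restarts [2]. A good recipe of this kind should work without a curvature parameter, since that parameter is rarely available.

The Polyak–Łojasiewicz (PL) condition gives a standard setting for comparing such recipes [4]. When the PL constant $\mu$ is known, tuned SGD has the noise term $O(L\sigma^2/(\mu^2T))$ after $T$ iterations [4,5]. Masiha, Kiyavash, and Thiran [6] recently proved that this term is optimal among first-order methods.

Several step sizes avoid the use of $\mu$. Soheil Shamaee and Fathi Hafshejani [1] proposed the sine step size
$$\eta_t=2\eta_0\sin^2\Big(\frac{T-t}{4T}\pi\Big)$$
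and obtained the rate $O(T^{-2/3})$. Li, Zhuang, and Orabona [3] had proved the same rate for the cosine step size. For the exponential step size, they obtained the noise term $O(L\sigma^2\ln^2T/(\mu^2T))$ and noted that its optimality was unknown. Step decay loses one logarithm on least-squares problems [7] and on strongly convex problems [8], and the loss was shown in [8] to be tight for that particular algorithm. Attia and Koren [9] gave related upper bounds for annealing with a misspecified initial step size.

These results leave open whether a better schedule, possibly with momentum or averaging, can remove the logarithm. The bound in [6] cannot decide this, because it also applies to methods that know $\mu$. The closest lower bound in spirit is due to Arjevani and Shamir [10], who showed that oblivious methods with exact gradients cannot accelerate without the strong convexity constant. Other lower bounds address unknown distance and Lipschitz parameters [11], an unknown horizon [12], or time-uniform guarantees [13] in convex optimization.

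### Contribution

We call a method *preset* if its points are linear combinations of past stochastic gradients with coefficients that do not depend on those gradients. Under Assumptions A1–A3 below, with no restriction on the dimension, we obtain the following results.

- We prove a lower bound for all preset methods, including randomized ones. If $\rho(\kappa)$ is the factor lost at condition number $\kappa$, then $\sum_j1/\rho(2^j)$ is at most an absolute constant (Theorem 1). The sum covers condition numbers from an absolute constant up to $\min\{T,\sqrt{L\Delta T}/\sigma\}$, where $\Delta$ bounds the initial gap.
- We show that this constraint is sharp and is met by SGD with a non-increasing step size (Theorem 2). For fixed $L,\Delta,\sigma$, the factor $\ln^2T$ in [3] can thus be reduced to $\ln T$. No preset method reduces it further uniformly in $\mu$ (Corollary 1).
- We consider the family $\eta_t=h(t/T)/L$, with a fixed non-increasing $h\le1$ and any number of restarts. For $\kappa\ge2$ and non-decreasing $\theta\ge1$, some such shape attains $O(\theta(T)/T)$ exactly when $\sum_T1/(T\theta(T))<\infty$ (Theorem 3).

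Theorem 1 is the main result. Its hard function is a chain in the style of Carmon et al. [14]; chains satisfying the PL condition appear in [6,15]. Placing noise at the front of a chain follows Arjevani et al. [16], and using a new orthogonal noise direction at each iteration follows Drori and Shamir [17]. The new ingredient is a comparison of the runs of one method at different noise levels. It shows that these runs must use almost disjoint sets of iterations to make progress.

Section 2 defines the methods, the step size, and the hard problem. Section 3 contains the theorems and proofs. Section 4 discusses their scope, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1,\dots,e_T$ is the standard basis of $\mathbb R^T$. An absolute constant depends on no parameter of the problem or the method.

## 2. Problem Formulation and Methodology

Fix $L,\Delta,\sigma>0$. We minimize a function $f:\mathbb R^d\to\mathbb R$ from $x_1=0$, where $f(0)-f^*\le\Delta$, under the following conditions.

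**A1:** The gradient of $f$ is $L$-Lipschitz.

**A2:** For all $x$, we have $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$. We write $\kappa=L/\mu$.

**A3:** The stochastic gradient $g_t$ at $x_t$ satisfies $\mathbb E_t[g_t]=\nabla f(x_t)$ and $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

Here $\mathbb E_t$ conditions on the randomness of the method and on $g_1,\dots,g_{t-1}$. This is the setting of [1], with Lipschitz continuity and unbiasedness made explicit.

### 2.1. Preset Methods

A *preset method* with $T$ oracle calls generates
$$x_t=-\sum_{s<t}a_{ts}\,g_s,\qquad t=1,\dots,T+1,\tag{1}$$
and returns $x_{T+1}$. The strictly lower triangular real matrix $A=(a_{ts})$ is chosen before the run. It may be random and may depend on $T,L,\Delta,\sigma$. Its entries may have any sign and size.

SGD corresponds to $a_{ts}=\eta_s$. The form (1) also covers warm restarts, heavy-ball and Nesterov momentum, weighted averaging, a randomly selected output, and scheduled mini-batches formed by repeated queries.

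For a given method, let $R(\kappa)$ be the supremum of $\mathbb E f(x_{T+1})-f^*$ over all dimensions and all problems satisfying A1–A3 with $\mu=L/\kappa$. The *overhead* of the method is
$$\rho(\kappa)=\frac{R(\kappa)}{L\sigma^2/(\mu^2T)}=\frac{LT\,R(\kappa)}{\kappa^2\sigma^2}.\tag{2}$$
Not knowing $\mu$ means that the same method is used for every $\kappa$.

### 2.2. Weighted Step Size

The following variant of step decay [7,8] assigns a share $p_j$ of the iterations to the condition number $2^j$. Let $p_0,p_1,\dots\ge0$ with $0<\sum_jp_j\le1$. For $i\ge0$, put $\pi_i=\frac13\sum_{j\ge0}2^{-|i-j|}p_j$. Then
$$\sum_i\pi_i\le1,\qquad \tfrac12\pi_i\le\pi_{i+1}\le2\pi_i,\qquad \pi_i\ge\tfrac13\,2^{-|i-j|}p_j.\tag{3}$$

> **Algorithm 1.** SGD with the weighted step size
>
> **Input:** $L$, $T$, and the weights $(p_j)$.
>
> **Set:** $\alpha_i=2^{i+2}/(\pi_iT)$, $T_i=\lceil\pi_iT/4\rceil$, and $m=\min\{i:\alpha_i>1\}$.
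>
> Take $T-\sum_{i<m}T_i$ SGD steps of size $1/L$.
>
> **For** $i=m-1,\dots,0$, take $T_i$ SGD steps of size $\alpha_i/L$.
>
> **Return** the last iterate.

For $i<m$ we have $\pi_iT/4\ge1$, so $T_i\le\pi_iT/2$. Hence the first phase has at least $T/2$ steps, and
$$2^i\le\alpha_iT_i\le2^{i+1}\qquad(i<m).\tag{4}$$
By (3), $\alpha_i$ is non-decreasing in $i$, so the step size never increases during the run.

### 2.3. Hard Function

Let $S(v)=0$ for $v\le0$, $S(v)=\sin^2(\pi v/2)$ for $0\le v\le1$, and $S(v)=1$ for $v\ge1$. Define
$$\varphi(u)=3\int_{-\infty}^uS(v+2)S(5-v)\,dv .$$
Then $0\le\varphi\le18$, $0\le\varphi'\le3$, and $\varphi(u)=3u+\frac92$ on $[-1,4]$. For $(u,w)\in\mathbb R\times\mathbb R^T$, set
$$\Psi(u,w)=S(u-1)\,S(2-\|w\|),\qquad \Phi(u,w)=\varphi(u)\,S(2-\|w\|).$$
The variable $y=(y_1,\dots,y_N)$ consists of blocks $y_k=(u_k,w_k)\in\mathbb R\times\mathbb R^T$, and
$$F_N(y)=\sum_{k=1}^N\Big[\tfrac12\|y_k\|^2-\Psi(y_{k-1})\Phi(y_k)\Big],\qquad \Psi(y_0):=1.\tag{5}$$
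The coordinate $u_k$ passes a signal along the chain. The vector $w_k$ receives noise, and a large $w_k$ switches the block off.

We write $\nabla F_N(y)=y-z$, where
$$z_k=\Psi(y_{k-1})\nabla\Phi(y_k)+\Phi(y_{k+1})\nabla\Psi(y_k),\tag{6}$$
with the second term omitted for $k=N$. The first lemma lists the properties that we need.

**Lemma 1.** *Let $B=120$. The following statements hold for all $N$ and $T$.*

*I. We have $\|z_k\|\le B$, and the $w$-component of $z_k$ is a non-positive multiple of $w_k$. If $z_k\ne0$, then $\|w_k\|<2$. If in addition $k\ge2$, then $\max\{u_{k-1},u_k\}>1$.*

*II. The gradient of $F_N$ is $\ell$-Lipschitz for an absolute constant $\ell\ge1$.*

*III. We have $F_N^*=-9N$ and $F_N(0)\le0$. If $y_k=0$ for all $k>K$, then $F_N(y)-F_N^*\ge9(N-K-1)$.*

*IV. For all $y$, we have $F_N(y)-F_N^*\le(B^2+10)N\,\|\nabla F_N(y)\|^2$.*

**Proof.** Since $0\le S'\le2$, we have $\|\nabla\Phi\|\le39$ and $\|\nabla\Psi\|\le4$. Thus $\|z_k\|\le39+18\cdot4\le B$. The rest of item I follows from (6), because $S(2-\|w\|)$ is non-increasing in $\|w\|$ and $S=S'=0$ on $(-\infty,0]$.

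The functions $\Psi$ and $\Phi$ are bounded and have bounded Lipschitz gradients. The bounds are absolute, since $S(2-\|w\|)$ is radial and is constant for $\|w\|\le1$. The products in (5) with even $k$ involve disjoint variables, as do those with odd $k$. This proves item II.

The derivative of $\frac12u^2-\varphi(u)$ is negative for $u<3$ and positive for $u>3$, and the minimum value is $-9$. Each bracket in (5) is therefore at least $-9$, with equality when all blocks equal $(3,0)$. The $k$-th bracket vanishes when $y_{k-1}=y_k=0$. Also, $F_N(y)\le\frac12\|y\|^2$. This proves item III.

For item IV, suppose first that $\|\nabla F_N(y)\|\ge1$. Then
$$F_N(y)-F_N^*\le\tfrac12\|y\|^2+9N\le\|\nabla F_N(y)\|^2+B^2N+9N,$$
which gives the claim.

Suppose now that $\|\nabla F_N(y)\|<1$. Item I gives $\|w_k\|\le\|\nabla_{w_k}F_N(y)\|<1$, so every factor $S(2-\|w_k\|)$ equals one. We show by induction that $2<u_k<4$ for all $k$. If $\Psi(y_{k-1})=1$, then
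$$\partial_{u_k}F_N(y)\le u_k-\varphi'(u_k),$$
with equality for $u_k\ge2$. The right-hand side is at most $-1$ for $u_k\le2$ and at least $1$ for $u_k\ge4$. Hence $2<u_k<4$ and $\Psi(y_k)=1$, which completes the induction. In this region,
$$F_N(y)-F_N^*=\tfrac12\sum_k\big[(u_k-3)^2+\|w_k\|^2\big]=\tfrac12\|\nabla F_N(y)\|^2.\qquad\square$$

### 2.4. Hard Oracle

For an integer $n\ge1$, called the *noise level*, define
$$f(x)=\lambda r^2F_N(x/r),\qquad \lambda=\frac L\ell,\qquad r=\frac{\sigma}{8B\lambda\sqrt n}.\tag{7}$$
Write $y(t)=x_t/r$, and let $z(t)$ be the vector (6) at $y(t)$. Block $k$ is *active* at time $t\le T$ if $z_k(t)\ne0$. The *front* $K(t)$ is the largest index of a block that is active at some time $s\le t$. Since $x_1=0$, we have $K(1)=1$.

The oracle draws independent uniform signs $\epsilon_t$ and returns
$$g_t=\nabla f(x_t)+\lambda r\,\xi(t),\qquad
\xi_k(t)=\begin{cases}\epsilon_t\sqrt{32B^2n\,2^{k-K(t)}}\;(0,e_t),&k\le K(t),\\[2pt]0,&k>K(t).\end{cases}\tag{8}$$
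We have $\|\xi(t)\|^2\le64B^2n$. The noise thus has norm at most $\sigma$, and A3 holds.

Substituting (7) and (8) into (1) and solving the triangular system gives
$$y(t)=\sum_{s<t}W_{ts}\big(z(s)-\xi(s)\big),\qquad W=(I+\lambda A)^{-1}\lambda A.\tag{9}$$
The matrix $W$ is strictly lower triangular, and *it is the same for all $n$ and $N$*. This is where we use that the method is preset.

## 3. Convergence

We first prove the lower bound, then show that Algorithm 1 matches it, and finally treat step sizes with a fixed shape.

### 3.1. Lower Bound for All Preset Methods

At noise level $n$, advancing the front by one block will require more than $n$ active queries. A useful query must average over enough responses to suppress the noise, yet over few enough to follow the front. The same row of $W$ can rarely do both at two distant noise levels. Lemmas 2–5 make this argument precise.

In these lemmas, $A$ and the signs are fixed. We take an infinite chain, meaning that (6), (8), and (9) are used for all $k\ge1$. By induction, $y_k(t+1)=0$ for $k>K(t)$. Lemma 1(I) then gives $K(t+1)\le K(t)+1$. We use the following notation:

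- $K=K(T)$ is the final front;
- $t_k$ is the first active time of block $k\le K$, so that $t_1<\dots<t_K$;
- $m_k(t)$ is the number of active times of block $k$ that are strictly less than $t$;
- $\omega(\tau,t)=\big(\sum_{\tau\le s<t}W_{ts}^2\big)^{1/2}$.

The noise has no $u$-component. Hence (9) and the Cauchy–Schwarz inequality give
$$u_k(t)^2\le B^2\,m_k(t)\,\omega(\tau,t)^2\qquad\text{whenever }\tau\le t_k.\tag{10}$$
The next lemma bounds $\omega$ from above when a block is switched on.

**Lemma 2.** *Let $t_k\le\tau\le t\le T$ and $\|w_k(t)\|\le2$. If block $k$ has at most $8n\,2^{k-K(t)}$ active times in $[\tau,t)$, then*
$$B^2\omega(\tau,t)^2\le\frac{2^{K(t)-k}}{2n}.$$

**Proof.** By (9), Lemma 1(I), and induction, both $w_k(s)$ and the $w$-component of $z_k(s)$ lie in the span of $e_1,\dots,e_{s-1}$. Let $\Pi$ be the orthogonal projection of a block onto the span of the vectors $(0,e_s)$ with $\tau\le s<t$. It annihilates all terms of (9) with $s<\tau$, so
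$$\Pi y_k(t)=\sum_{\tau\le s<t}W_{ts}\Pi z_k(s)-\sum_{\tau\le s<t}W_{ts}\xi_k(s).$$
Put $v=32B^2n\,2^{k-K(t)}$. The vectors $\xi_k(s)$ in the second sum are orthogonal and have squared norm at least $v$. That sum therefore has norm at least $\sqrt v\,\omega(\tau,t)$.

The first sum has at most $v/(4B^2)$ nonzero terms, so its norm is at most $\frac12\sqrt v\,\omega(\tau,t)$. Thus $2\ge\|\Pi y_k(t)\|\ge\frac12\sqrt v\,\omega(\tau,t)$, which is the claim. $\square$

We now measure the contribution of each query to the progress of the front. Define
$$P(t)=n+\sum_{k\ge1}2^km_k(t).$$
If some block is active at time $t$, let $k(t)$ be the largest such block and set
$$\gamma(t)=\frac{n\,2^{k(t)-1}}{P(t)}.$$
Otherwise, set $\gamma(t)=0$.

**Lemma 3.** *For all $t\le T$, we have $P(t)\ge n\,2^{K(t)-1}$ and $\gamma(t)\le1$. Moreover,*
$$nK\le n+6\sum_{t=1}^T\gamma(t).$$
*If $n\ge T$, then $K=1$.*

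**Proof.** We first show that $m_k(t_{k+1})>n$ for every $k<K$. Let $t=t_{k+1}$. Since $y_{k+1}(t)=0$ and $z_{k+1}(t)\ne0$, Equation (6) gives $\Psi(y_k(t))>0$. Hence $u_k(t)>1$ and $\|w_k(t)\|<2$.

If $m_k(t)\le n$, then Lemma 2 applies with $\tau=t_k$ and $K(t)=k+1$. It yields $B^2\omega(t_k,t)^2\le1/n$. Then (10) gives $u_k(t)^2\le1$, a contradiction.

This proves the lower bound on $P(t)$, the bound $\gamma(t)\le1$, and the statement for $n\ge T$. Finally, $\sum_{k\le k(t)}2^k\le2^{k(t)+1}$, so $P(t+1)\le(1+4\gamma(t)/n)P(t)$. Since $P(1)=n$, we obtain
$$(K-1)\ln2\le\ln\frac{P(T+1)}{n}\le\frac4n\sum_{t=1}^T\gamma(t).$$
The result follows from $4/\ln2<6$. $\square$

For an integer $q\ge1$, let $D_q=\{t\le T:\gamma(t)\ge2^{-q}\}$. If $t\in D_q$ and $k=k(t)$, then $P(t)\le n2^{k-1+q}$. With the convention $m_0=0$, Lemma 3 and the definition of $P$ give
$$K(t)\le k+q,\qquad m_k(t)<n2^q,\qquad m_{k-1}(t)<n2^q.\tag{11}$$
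The following lemma shows that distant noise levels share few of these times.

**Lemma 4.** *Run the same matrix $A$ at the noise levels $n'$ and $n=512^qn'$, and let primes refer to the run at level $n'$. Then*
$$|D_q\cap D_q'|\le16^{-q}\,nK.$$

**Proof.** In the run at level $n$, consider the first $n2^q$ active times of each block, or all of them if there are fewer. Split them into consecutive groups of size $n2^{-q}$, the last of which may be smaller. Call the first time in each group a *mark*. There are at most $4^qK$ marks.

Let $t\in D_q\cap D'_q$, $k=k(t)$, and $k'=k'(t)$. By (11), $t$ lies in a group of block $k$. Let $\tau$ be the mark of that group. Block $k$ has fewer than $n2^{-q}\le n2^{k-K(t)}$ active times in $[\tau,t)$. Also, $\|w_k(t)\|<2$ because the block is active. Lemma 2 gives
$$B^2\omega(\tau,t)^2\le\frac{2^q}{2n}.\tag{12}$$

We claim that $k'\le K'(\tau)+1$. Otherwise, in the primed run, blocks $k'-1$ and $k'$ both first become active after time $\tau$. By Lemma 1(I), $u_i'(t)>1$ for some $i\in\{k'-1,k'\}$. The two runs have the same $W$, and hence the same $\omega$. Applying (10) and (11) to the primed run, and then (12), gives the contradiction
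$$1<B^2n'2^q\,\omega(\tau,t)^2\le\frac{4^qn'}{2n}<1.$$

On the other hand, (11) gives $k'\ge K'(t)-q\ge K'(\tau)-q$. For a given mark $\tau$, there are thus at most $q+2\le4^q$ possible values of $k'$. For each value, (11) shows that $t$ is one of the first $n'2^q$ active times of block $k'$ in the primed run. Consequently,
$$|D_q\cap D_q'|\le4^qK\cdot4^q\cdot n'2^q=32^qn'K=16^{-q}nK.\qquad\square$$

We can now add the progress made at all noise levels. Write $K^{(n)}$ for the final front at level $n$, and let $\mathcal N=\{512^i:i\ge0\}$.

**Lemma 5.** *For every matrix $A$ and every choice of signs,*
$$\sum_{n\in\mathcal N,\ n\le T}nK^{(n)}\le34\,T.$$

**Proof.** Denote the sum by $\Sigma$. Let $\gamma_i$ and $D^i_q$ refer to the level $512^i\le T$. Fix $t$, and choose an index $i^*$ that maximizes $\gamma_i(t)$.

For $i\ne i^*$ and $q=|i-i^*|$, either $\gamma_i(t)<2^{-q}$ or $t\in D_q^i\cap D_q^{i^*}$. Since all $\gamma_i(t)\le1$, it follows that
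$$\sum_i\gamma_i(t)\le3+\#\big\{(i',i):i'<i,\ t\in D^{i'}_{i-i'}\cap D^{i}_{i-i'}\big\}.$$
Summing over $t$ and using Lemma 4, we obtain
$$\sum_i\sum_t\gamma_i(t)\le3T+\Sigma\sum_{q\ge1}16^{-q}=3T+\frac{\Sigma}{15}.$$
The levels themselves sum to at most $2T$. Lemma 3 therefore gives $\Sigma\le2T+18T+\frac25\Sigma$, so $\Sigma\le34T$. $\square$

Lemma 5 leads to the main result.

**Theorem 1.** *There are absolute constants $j_0$ and $C$ with the following property. Let $L,\Delta,\sigma>0$, $T\ge1$, and*
$$\bar\kappa=\min\big\{T,\ \sqrt{L\Delta T}/\sigma\big\}.$$
*Under A1–A3, the overhead of every preset method with $T$ oracle calls satisfies*
$$\sum_{j\ge j_0,\ 2^j\le\bar\kappa}\frac1{\rho(2^j)}\le C.$$
*This remains true if the noise is required to have norm at most $\sigma$ almost surely.*

**Proof.** Let $\kappa_0$ be the smallest power of two with $\kappa_0\ge2\ell(B^2+10)$, and define $j_0$ by $2^{j_0}=8\kappa_0$. Fix an index $j$ in the sum, and put $N=2^j/\kappa_0\ge8$.

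By Lemma 1, the function (7) satisfies A1, and it satisfies A2 with $\kappa=2^j$. Its initial gap is at most
$$9N\lambda r^2=\frac{9N\ell\sigma^2}{64B^2Ln}\le\frac{2^j\sigma^2}{Ln}.$$
Let $n_j$ be the smallest $n\in\mathcal N$ such that
$$n\ge\frac{2^j\sigma^2}{L\Delta}\qquad\text{and}\qquad\mathbb EK^{(n)}\le\frac N4.\tag{13}$$
The expectation is over $A$ and the signs. Such an $n$ exists because $K^{(n)}=1$ for $n\ge T$. The first condition makes the initial gap at most $\Delta$.

By Markov's inequality, $K^{(n_j)}\le N/2$ with probability at least $1/2$. On this event, all blocks beyond $N/2$ remain zero, so the run on $F_N$ coincides with the run on the infinite chain. By Lemma 1(III), the final gap is then at least $9(N/2-1)\lambda r^2\ge3N\lambda r^2$. Hence, for an absolute constant $c>0$,
$$R(2^j)\ge c\,\frac{2^j\sigma^2}{Ln_j},\qquad\text{that is,}\qquad\frac1{\rho(2^j)}\le\frac{2^jn_j}{cT}.\tag{14}$$

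It remains to bound $\sum_j2^jn_j$. By the minimality of $n_j$, each $j$ falls into one of three cases.

- We have $n_j=1$. These indices contribute at most $2\bar\kappa\le2T$.
- The level $n_j/512$ violates the first condition in (13). These indices contribute at most $512\cdot\frac43\bar\kappa^2\sigma^2/(L\Delta)\le683\,T$.
- The level $n=n_j/512$ violates the second condition in (13). Then $\mathbb EK^{(n)}>2$, so $n<T$. Moreover, $2^j<4\kappa_0\mathbb EK^{(n)}$. Grouping these indices by $n$ and applying Lemma 5 bounds their contribution by
$$\sum_{n\in\mathcal N,\ n\le T}512\,n\cdot8\kappa_0\,\mathbb EK^{(n)}\le4096\cdot34\,\kappa_0T.$$

Together with (14), these bounds prove the theorem. $\square$

### 3.2. Convergence of the Weighted Step Size

Under A1–A3, an SGD step with $0\le\eta_t\le1/L$ satisfies the standard inequality
$$\mathbb Ef(x_{t+1})-f^*\le(1-\mu\eta_t)\big(\mathbb Ef(x_t)-f^*\big)+\tfrac12L\sigma^2\eta_t^2;\tag{15}$$
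see Equation (6) in [1]. Iterating it gives the next lemma.

**Lemma 6** (Lemma 6 in [1]; see also [3])**.** *Under A1–A3, SGD with $0\le\eta_t\le1/L$ satisfies*
$$\mathbb Ef(x_{T+1})-f^*\le\exp\Big(-\mu\sum_{t=1}^T\eta_t\Big)\big(f(x_1)-f^*\big)+\frac{L\sigma^2}2\sum_{t=1}^T\eta_t^2\exp\Big(-\mu\sum_{s=t+1}^T\eta_s\Big).$$

We apply it to Algorithm 1.

**Theorem 2.** *Under A1–A3, Algorithm 1 satisfies, for every $j$ with $p_j>0$,*
$$R(2^j)\le\exp\Big(-\frac{T}{2^{j+1}}\Big)\Delta+\frac{200}{p_j}\cdot\frac{4^j\sigma^2}{LT}.$$

**Proof.** Let $\mu=2^{-j}L$. At least $T/2$ steps have size $1/L$, which gives the first term.

For the second term, put $U=4^j\sigma^2/(p_jLT)$. By (3), $\alpha_i\le12\cdot2^{i+|i-j|}/(p_jT)$. By (4), the step sizes after stage $i$ sum to at least $(2^i-1)/L$. The contribution of stage $i<m$ to the noise term of Lemma 6 is therefore at most
$$\frac{e\sigma^2}{L}\,\alpha_i2^i\,e^{-2^{i-j}}\le12e\,U\cdot4^{i-j}2^{|i-j|}e^{-2^{i-j}}.$$
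These bounds sum to at most $60eU$, because $\sum_{l\le0}2^l=2$ and $\sum_{l\ge1}8^le^{-2^l}<3$.

For the first phase, we sum a geometric series, using $(1-e^{-2^{-j}})^{-1}\le2^{j+1}$. Since $\alpha_m>1$, its contribution is at most
$$\frac{e\sigma^2}{L}\,\alpha_m2^j\,e^{-2^{m-j}}\le12e\,U\cdot2^{m-j+|m-j|}e^{-2^{m-j}}\le12e\,U.$$
The total is at most $72eU\le200U$. $\square$

Theorems 1 and 2 together determine the price of an unknown PL constant.

**Corollary 1.** *Fix $L,\Delta,\sigma>0$, and assume A1–A3.*

*I. As $T\to\infty$, the infimum of $\sup_{1\le\kappa\le\bar\kappa}\rho(\kappa)$ over all preset methods is $\Theta(\ln T)$.*

*II. Let $\theta:[1,\infty)\to[1,\infty)$ be non-decreasing. There exist a constant $C'$ and preset methods, one for each $T$, whose overheads satisfy $\limsup_{T\to\infty}\rho_T(\kappa)\le C'\theta(\kappa)$ for all $\kappa\ge1$, if and only if $\sum_j1/\theta(2^j)<\infty$.*

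**Proof.** For large $T$, we have $\bar\kappa=\Theta(\sqrt T)$, so the sum in Theorem 1 has $\Theta(\ln T)$ terms. This gives the lower bound in item I. Fatou's lemma, applied to the same sum, gives necessity in item II.

For the upper bounds, round $\kappa$ up to a power of two. This enlarges the problem class and costs at most a factor of four in (2). Then apply Theorem 2. For item I, use equal weights on $0\le j\le\lceil\log_2\bar\kappa\rceil$. For item II, use weights proportional to $1/\theta(2^j)$. In both cases, the exponential term is $o(1/T)$. $\square$

### 3.3. Convergence of Fixed Shapes with Warm Restarts

The shape of the step size in Algorithm 1 changes with $T$. The sine and cosine step sizes instead stretch one curve over the cycle. We now find the limits of this smaller family.

Let $h:[0,1]\to[0,1]$ be non-increasing. One cycle uses $\eta_t=h(t/T)/L$ for $t=1,\dots,T$, and each new cycle starts from the last iterate. The number of cycles is any positive integer and may depend on $T$. Let $R_T(h)$ be the worst-case expected gap at the end of the last cycle.

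**Theorem 3.** *Fix $L,\Delta,\sigma>0$ and $\kappa\ge2$, and assume A1–A3. Let $\theta\ge1$ be non-decreasing. There is a non-increasing shape $h:[0,1]\to[0,1]$ with $R_T(h)=O(\theta(T)/T)$ if and only if*
$$\sum_{T=1}^\infty\frac1{T\,\theta(T)}<\infty.\tag{16}$$
*When (16) holds, the shape can be chosen to depend on $\theta$ alone.*

**Proof.** Put $\bar h(v)=h(1-v)$ and $H(v)=\int_0^v\bar h$. Read backwards, the steps of a cycle are $\bar h(i/T)/L$ for $i=0,\dots,T-1$.

*Necessity.* It suffices to show that $1/(T^2R_T(h))$ is summable over large $T$. If $H(1)=0$, the method never moves and $R_T(h)=\Delta$. Assume therefore that $H(1)>0$.

For large real $s$, let $v(s)\in(0,1]$ be the unique solution of $sH(v)=\kappa$. This is a decreasing function of $s$. For large $T$, set
$$\delta_T=v(T/4)-v(T),\qquad J=\{i\in\mathbb Z:\ v(T)\le i/T<v(T/4)\}.$$
Since $\bar h\le1$, we have $T\delta_T\ge3\kappa$, and hence $|J|\le2T\delta_T$. The intervals $[(i-1)/T,i/T]$ with $i\in J$ cover $[v(T),v(T/4)-1/T]$. The monotonicity of $\bar h$ then gives
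$$\sum_{i\in J}\bar h(i/T)\ge3\kappa-1\ge2\kappa,\qquad \sum_{i'<i}\bar h(i'/T)\le TH(i/T)\le4\kappa\quad(i\in J).$$

Take $f(x)=\mu x^2/2$ with independent noise $\pm\sigma$, and retain only the variance produced by the steps in $J$ of the last cycle. Using $1-a\ge e^{-2a}$ on $[0,\frac12]$ and the Cauchy–Schwarz inequality, we get
$$R_T(h)\ge\frac{\mu\sigma^2}{2L^2}\sum_{i\in J}\bar h(i/T)^2\prod_{i'<i}\Big(1-\frac{\bar h(i'/T)}\kappa\Big)^2\ge\frac{e^{-16}\sigma^2}{\mu T\delta_T}.\tag{17}$$
Consequently, for large $j$,
$$\sum_{2^j\le T<2^{j+1}}\frac1{T^2R_T(h)}\le\frac{e^{16}\mu}{\sigma^2}\big(v(2^{j-2})-v(2^{j+1})\big).$$
The sum over $j$ telescopes and is finite.

*Sufficiency.* Since $\theta$ is non-decreasing, (16) implies $\sum_j1/\theta(2^j)<\infty$. Choose $p_j$ proportional to $1/\theta(2^j)$ with sum one. Define $\pi_i$ as in Section 2.2, and put $b_i=\sum_{l\ge i}\pi_l$. Set
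$$\bar h(0)=0,\qquad\bar h=\frac{\pi_02^{-i}}{\pi_i}\ \text{ on }(b_{i+1},b_i],\qquad\bar h=1\ \text{ on }(b_0,1].$$
By (3), $\bar h$ is non-decreasing with values in $[0,1]$. Moreover, $H(b_{i+1})=\pi_02^{-i}$.

Inequality (15) keeps the expected gap at most $\max\{\Delta,\sigma^2/(2\mu)\}$ in all cycles. We apply Lemma 6 to the last cycle. Its first term is exponentially small in $T$, because the step sizes sum to at least $(TH(1)-1)/L$.

For $v\in[i/T,(i+1)/T]$, we have $\bar h(i/T)\le\bar h(v)$ and $\sum_{i'<i}\bar h(i'/T)\ge TH(v)-2$. The noise term is therefore at most
$$\frac{e\sigma^2T}{2L}\int_0^1\bar h(v)^2e^{-TH(v)/\kappa}\,dv.$$
Let $2^j\le T<2^{j+1}$. Splitting the integral at the points $b_i$ and using (3) gives
$$T^2\int_0^1\bar h^2e^{-TH/\kappa}\le T^2e^{-\pi_0T/\kappa}+\frac{12}{p_j}\sum_{l\in\mathbb Z}4^l2^{|l|}e^{-\pi_02^l/\kappa}.$$
The series converges and does not depend on $T$, while $1/p_j=O(\theta(T))$. Thus $R_T(h)=O(\theta(T)/T)$. $\square$

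For the sine step size with $\eta_0=1/L$, we have $H(v)\ge v^3/6$, so $\delta_T\le(24\kappa/T)^{1/3}$. Hence (17) also shows that the exponent $2/3$ in [1] is exact.

## 4. Results and Discussion

Table 1 compares the guarantees for fixed $L,\Delta,\sigma$. The first two rows concern a fixed $\kappa\ge2$. The others track the dependence on $\mu$.

**Table 1.** Noise terms under the PL condition.

| Method | Uses $\mu$ | Noise term | Source |
|---|---|---|---|
| Sine step size | no | $\Theta(T^{-2/3})$ | [1] and (17) |
| Fixed non-increasing shapes | no | $O(\theta(T)/T)$ attainable exactly under (16) | Theorem 3 |
| Exponential step size | no | $O\big(L\sigma^2\ln^2T/(\mu^2T)\big)$ | [3] |
| Best preset method | no | $L\sigma^2/(\mu^2T)$ with worst overhead $\Theta(\ln T)$ | Corollary 1 |
| Tuned SGD | yes | $\Theta\big(L\sigma^2/(\mu^2T)\big)$ | [5,6] |

Theorem 1 resembles Kraft's inequality for code lengths. A preset method can be nearly optimal at a few scales of the condition number, but each scale consumes a share of one common budget. Since Algorithm 1 attains every allocation of this budget, momentum, averaging, and warm restarts improve the attainable noise terms by at most a constant factor.

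### Limitations

Theorem 1 does not cover methods whose coefficients depend on the observed gradients, such as Adam or line searches. Its hard problems have dimension of order $\kappa T$, and their noise law changes during the run. Assumption A3 allows this, but we do not prove the same bound for independent sampling from a fixed finite sum. The constants in Theorem 1 are large and have not been optimized. Theorem 3 concerns the last iterate and monotone shapes only.

## 5. Conclusions

We determined, up to constants, which overheads a preset method can attain simultaneously on smooth PL problems with different condition numbers. The $T^{-2/3}$ rate of the sine step size can be improved to $(\ln T)^{1+\varepsilon}/T$ by another fixed non-increasing shape, but not to $(\ln T)/T$. A shape that changes with the horizon attains the noise term $O(L\sigma^2\ln T/(\mu^2T))$, and no preset method improves this uniformly in $\mu$.

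Two questions remain open. One is whether Theorem 1 holds for identically distributed noise. The other is whether all preset methods obey the same inequality on strongly convex functions, relative to the smaller noise term $\sigma^2/(\mu T)$.
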